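# Finding Similar Users: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to classify $n$ users by their answers to $m$ binary queries while asking each user only a few of them. The main theorem of Nisgav and Patt-Shamir gives an anytime guarantee for this task: any two types of users are separated within a time that depends on their popularity and their distance. We give a short, self-contained proof of this guarantee for all values of the parameters, with a better bound at intermediate distances. The proof consists of three applications of one elementary inequality. It uses a different algorithm, and a change is unavoidable: we show by example that the original algorithm does not have the property claimed for it.

**Keywords** user classification · collaborative filtering · randomized algorithms · anytime algorithms

## 1 Introduction

A social network that wants to group its members by taste can ask them questions, but each member will answer only a few. Members with the same taste can in effect share a long questionnaire. The difficulty is that nobody knows in advance who they are.

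Nisgav and Patt-Shamir [8] model the situation by $n$ users and $m$ binary queries. Users who agree on all queries form a *type*. An algorithm asks each user at most one query per round and maintains a partition of the users. It must keep every type together, and it should separate two types quickly when both are popular or when they disagree often. Theorem 1 of [8] quantifies this trade-off for an algorithm, called `Sep_Any`, that is told neither the popularities nor the distances.

In this paper we prove that trade-off by a short argument. A sparse random sample nominates queries, and a fresh sample chooses among the nominees. We show that the choice is reliable, that few useless queries are nominated, and that some useful query is nominated. One procedure serves all distances and all ratios $m/n$. This removes the parallel copies on random subsets of the queries, their schedule of speeds, the separate probabilistic arguments for different distances, and the reduction to $m=\Theta(n)$ used in [8].

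The resulting bound is also sharper. For $m=n$, two types that each hold an $\alpha$ fraction of the users and disagree on $d$ queries are separated within $O\big(\frac1\alpha(\frac{\log n}{d}+\log\log n)\big)$ rounds. The corresponding bound in [8] has $\sqrt{\log n}$ in place of $\log\log n$.

Our theorem is not about `Sep_Any` itself, because the statement is false for that algorithm. The proof of Lemma 3 in [8] treats the sample counts of certain queries as binomial, although those queries were selected for having the largest observed minorities. Section 4 turns this gap into a counterexample. The proof of the main theorem does not depend on that section.

*Related Work.* The closest work is [8], and we know of no other proof of its guarantee. We take three ideas from it: splitting a set of users on a query that all of them answer, preferring the query with the largest sampled minority, and charging a split to the users it removes. Earlier, Awerbuch et al. [2] reconstructed the full preference vectors of types of popularity $\alpha$ with $O(\lceil m/n\rceil\log n/\alpha)$ queries per user. That bound does not improve with the distance.

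Screening candidates cheaply and sampling the survivors more heavily is a standard method for bandit problems. See Even-Dar et al. [3], Karnin et al. [5] and, for few rounds of adaptivity, Agarwal et al. [1]. Graf et al. [4] use it to divide items into two groups from noisy observations, with bounds on the total number of samples that carry polylogarithmic factors. Accepting a candidate with probability exponential in its score is familiar from differential privacy [6, 7]. We make our algorithm anytime by the usual doubling trick. No result of these papers is used in our proofs.

*Organization.* Section 2 gives the model and the results. Section 3 contains the algorithm and its complete analysis. Section 4 contains the counterexample.

## 2 Formal Statements of the Problem and Results

Each of $n\ge2$ users holds a fixed, unknown *preference vector* in $\{0,1\}^m$, which lists the user's answers to the queries $1,\dots,m$. A *type* is the set of all users with a given vector, and its *popularity* is its size divided by $n$. The *distance* between two types is the number of queries on which they disagree.

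An algorithm receives only $n$ and $m$. In each *round* it may ask every user one query, so the number of rounds bounds the number of queries per user. Its output at any time is a partition of the users, whose parts we call *cells*. Logarithms are to base 2, and we write $L=\log n$ and $Z=m/n$.

**Definition 1** A partition is *$\varepsilon$-separating* for a set $V$ of users if any two users of $V$ share a cell when they have the same type, and lie in different cells when their types are at distance greater than $\varepsilon m$.

The first assertion below is the guarantee of [8, Theorem 1].

**Theorem 1** *With probability at least $1-4/n$, the following holds simultaneously for all $T>0$ and $d\ge1$. After $O(T)$ rounds, the output of Algorithm* `Sweep_All` *of Section 3 is $\frac dm$-separating for the users whose type has popularity at least $\alpha(d)=\frac{\lceil Z\rceil}{T}f(d)$, where*

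$$
f(d)=\begin{cases}
L/d & 1\le d<L^{1/2}\\
L^{1/2} & L^{1/2}\le d<L^{3/2}\\
L^2/d & L^{3/2}\le d<L^2\\
1 & L^2\le d .
\end{cases}
$$

*Moreover, the same is true with $f(d)$ replaced by*

$$
\kappa(d)=\max\left\{1,\ \frac Ld,\ \log\frac{L^2}{d}\right\}.
$$

The constant in $O(T)$ is absolute. The next theorem explains why we replace the algorithm of [8].

**Theorem 2** *Fix $C\ge1$, and let $m=n$ be a sufficiently large power of two. There is an instance with two types of popularity at least $1/4$, at distance $\lceil\sqrt L\rceil+1$, which* `Sep_Any` *fails to separate within $C\sqrt L$ rounds with probability at least $2^{-O(\sqrt L)}=n^{-o(1)}$.*

For $d=\lceil\sqrt L\rceil$ and $T=4\sqrt L$ we have $\alpha(d)=1/4$. Thus no constant in $O(T)$ gives `Sep_Any` the failure probability $n^{-\Omega(1)}$ stated in [8].

## 3 Algorithms

We first present Algorithm `Sweep`, which refines a partition in one pass over the queries. It has a scale parameter $h$. Algorithm `Sweep_All` runs it at decreasing scales.

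Our tool is the standard exponential moment bound. If $X$ is a sum of independent indicators with means $p_i$, and $\mu=\sum p_i$, then $E[x^X]=\prod(1+(x-1)p_i)\le e^{(x-1)\mu}$ for all $x>0$. Taking $x=2$ and $x=1/2$ and applying Markov's inequality gives

$$
E[2^X]\le 4^{\mu},\qquad \Pr[X\ge t]\le 2^{2\mu-t},\qquad \Pr[X\le t]\le 2^{t-\mu/2}. \tag{1}
$$

### 3.1 Algorithm `Sweep`

A query $q$ divides a set $S$ of users into two *sides* according to their answers. Let $M(S,q)$ be the size of the smaller side, which may be zero.

Fix an integer $1\le h\le n$. Call $q$ *heavy* for $S$ if $M(S,q)\ge h$, and *light* otherwise. Call the split of $S$ on $q$ *large* if $M(S,q)\ge h/16$, and *small* otherwise.

The algorithm begins by taking a sparse sample for every query. Each cell then scans the queries in order and puts promising ones on a shortlist of capacity $b=\lceil h/(80L)\rceil$. When the shortlist is full, the cell uses fresh samples to choose a query from it and splits on that query. It repeats this until a split is small, and then discards the shortlist and resumes the scan.

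**Algorithm 1** `Sweep`$(h)$

1. Cut the queries into blocks of $h$ consecutive queries (the last block may be shorter). For each block, every user picks $j\in\{1,\dots,2h\}$ uniformly and answers the $j$th query of the block, if there is one. Let $P_q$ be the set of users who answer $q$ in this step.
2. For each query $q$, draw a threshold $\theta_q$ uniformly from the real interval $[0,L]$.
3. All cells work in parallel. Each cell $S$ starts with an empty shortlist $Q$ and does the following for $q=1,\dots,m$.
   - (a) If $2^{M(S\cap P_q,\,q)}\ge\theta_q$, add $q$ to $Q$.
   - (b) If $|Q|=b$, or if $q=m$ and $Q\neq\emptyset$, call `Vote`$(S,Q)$ repeatedly until it makes a small split. Then empty $Q$.

**Algorithm 2** `Vote`$(S,Q)$

1. Every user of $S$ answers a uniformly random query of $Q$. The *score* of $p\in Q$ is $M(R_p,p)$, where $R_p$ is the set of users who have just picked $p$.
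2. All users of $S$ answer one query of maximum score, and $S$ is split on it.

After a split, each nonempty side continues Step 3(b) as a cell of its own, with its own copy of $q$ and $Q$. All random choices are independent. Step 1 of `Sweep` takes $\lceil m/h\rceil$ rounds, a vote takes two rounds, and no other step asks a query.

Users are separated only by a query on which they disagree, so no type is ever divided. The algorithm always terminates, since a large split strictly shrinks the cell.

**Theorem 3** *Run* `Sweep`$(h)$ *from any partition that divides no type.*

*(i) With probability at least $1-2n^{-2}$, it ends within $O((m+n)/h)$ rounds.*

*(ii) Any two given types at distance $d\ge1$, with at least $32h\kappa(d)$ users each, end in different cells with probability at least $1-3n^{-3}$.*

The theorem follows from three lemmas. In the first two we fix a user $u$ and follow the cell $S$ that contains $u$. Say that a vote *errs* if $Q$ contains a query that is heavy for $S$ and yet the split is small.

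**Lemma 1** *With probability at least $1-n^{-3}$, no vote of the cell of $u$ errs.*

*Proof* Condition on the history before a vote in which $Q$ contains a heavy query. If $|Q|=1$, the vote cannot err. Otherwise $b\ge2$, so $b\le h/(40L)$ and $\lambda:=h/|Q|\ge40L$.

Fix a heavy query in $Q$. On each of its sides, the expected number of users who pick it is at least $\lambda$. By (1), its score is at most $\lambda/4$ with probability at most $2\cdot2^{-\lambda/4}\le2^{-\lambda/8}$.

Next take a query in $Q$ whose split would be small. On its smaller side, the expected number of users who pick it is at most $\lambda/16$. By (1), its score is at least $\lambda/4$ with probability at most $2^{-\lambda/8}$. Hence the vote errs with probability at most $|Q|\,2^{-\lambda/8}\le n\cdot n^{-5}$.

A vote that has a heavy query and does not err removes at least one user from the cell. The first error must therefore occur among the first $n$ votes that have a heavy query, and a union bound finishes the proof. □

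Let $N$ be the number of queries that the cell of $u$ adds to its shortlist and that are light for it when they are added.

**Lemma 2** *With probability at least $1-n^{-3}$, we have $N\le 8m/L+3L$.*

*Proof* When the scan reaches $q$, condition on $P_1,\dots,P_{q-1}$, on $\theta_1,\dots,\theta_{q-1}$, and on the earlier votes of the cell. This determines $S$ and the contributions of the earlier queries to $N$. The users still belong to $P_q$ independently, each with probability at most $1/h$. Indeed, a user's pick in the block of $q$ is either known to be an earlier query, or is uniform over more than $h$ remaining values.

Suppose $q$ is light for $S$, and let $X$ count the users of its smaller side who are in $P_q$. Then $M(S\cap P_q,q)\le X$ and $E[X]\le1$. By (1), $q$ is added with conditional probability at most $E[2^X]/L\le4/L$.

Taking conditional expectations one query at a time gives
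$$E[2^N]\le(1+4/L)^m\le2^{8m/L}.$$
The lemma follows from Markov's inequality. □

The last lemma concerns only Steps 1 and 2 of `Sweep`.

**Lemma 3** *Let $A$ and $B$ be types as in Theorem 3(ii), and let $I$ be the set of $d$ queries on which they disagree. Put $Y_q=\min\{|A\cap P_q|,|B\cap P_q|\}$. With probability at least $1-2n^{-3}$, some $q\in I$ has $2^{Y_q}\ge\theta_q$.*

*Proof* Write $\kappa=\kappa(d)$. By definition, $\kappa\ge1$, $d\kappa\ge L$ and $d2^\kappa\ge L^2$.

For each of the $2^d$ maps $\sigma:I\to\{A,B\}$, let $X_\sigma=\sum_{q\in I}|\sigma(q)\cap P_q|$. Then $\sum_{q\in I}Y_q=\min_\sigma X_\sigma$. Each $X_\sigma$ is a sum of independent indicators, one for each pair of a user and a block. Its mean is at least $d\cdot32h\kappa/(2h)=16d\kappa$. By (1),
$$
\Pr\Big[\sum_{q\in I}Y_q\le4d\kappa\Big]\le 2^d\,2^{-4d\kappa}\le2^{-3d\kappa}\le n^{-3}.
$$

Now fix sets $P_q$ for which the sum exceeds $4d\kappa$. By convexity,
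$$\sum_{q\in I}2^{Y_q}\ge d\,2^{4\kappa}\ge8d\,2^\kappa\ge8L^2 .$$
The thresholds are independent, so the probability that $\theta_q>2^{Y_q}$ for all $q\in I$ is at most $\prod_{q\in I}\exp(-2^{Y_q}/L)\le e^{-8L}\le n^{-3}$. □

*Proof of Theorem 3* (i) With probability at least $1-2n^{-2}$, the conclusions of Lemmas 1 and 2 hold for every user $u$. We count the votes of the cell of $u$.

Each large split removes at least $h/16$ users, so there are at most $16n/h$ large splits. There is exactly one small split per shortlist. A shortlist that contains a heavy query when its voting begins yields a large split, so there are at most $16n/h$ such shortlists. The cell does not change while a shortlist is being filled. Hence every other shortlist, except possibly the last, consists of $b$ queries counted by $N$. The number of votes is thus at most
$$
\frac{32n}{h}+\frac Nb+1\ \le\ \frac{32n+640m+240L^2}{h}+1\ =\ O\Big(\frac{m+n}{h}\Big).
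$$
Step 1 adds only $\lceil m/h\rceil$ rounds.

(ii) With probability at least $1-3n^{-3}$, the conclusion of Lemma 1 holds for a user of $A$, and there is a query $q$ as in Lemma 3. Suppose that $A$ and $B$ nevertheless stay in a common cell $S$ throughout.

They lie on opposite sides of $q$. Hence $M(S\cap P_q,q)\ge Y_q$, and $q$ enters the shortlist. Since $|A|,|B|\ge h$, the query $q$ is heavy for $S$ at all times. But the last vote on its shortlist makes a small split, so that vote errs, a contradiction. □

### 3.2 Algorithm `Sweep_All`

Halving $h$ doubles the time bound of a sweep, so we can afford to try all scales in turn.

**Algorithm 3** `Sweep_All`

1. Start with all users in one cell. The output at any time is the current partition.
2. For $h=2^{\lfloor\log n\rfloor},\dots,4,2,1$, run `Sweep`$(h)$ until all cells have finished.
3. Ask every user all $m$ queries, and split the cells into types.

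*Proof of Theorem 1* For distinct types $A$ and $B$ at distance $D$, put
$$x=\frac{\min\{|A|,|B|\}}{32\,\kappa(D)} .$$
If $x\ge1$, assign the pair to the sweep with $x/2<h\le x$. Apply Theorem 3(i) to each of the at most $n$ sweeps, and Theorem 3(ii) to each assigned pair in its own sweep. The total failure probability is at most $n\cdot2n^{-2}+\binom n2\,3n^{-3}\le4/n$.

Suppose that nothing fails. The time bounds of the sweeps form a geometric series, so `Sweep`$(h)$ is over by round $O((m+n)/h)$. Therefore every pair is separated, permanently, by round $O((m+n)/x)$. This includes the pairs with $x<1$, because Step 3 is over by round $O(m+n)$.

Now let $D\ge d$, and let both types have popularity at least $\lceil Z\rceil\kappa(d)/T$. As $\kappa$ is nonincreasing,
$$x\ge \frac{n\lceil Z\rceil}{32T}\ge\frac{m+n}{64T}.$$
So the pair is separated after $O(T)$ rounds. No type is ever divided, and this proves the theorem for $\kappa$.

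The statement for $f$ follows by replacing $T$ with $4T$, because $\kappa\le4f$. Indeed, $f(d)\ge\max\{1,L/d\}$ in all four ranges. If $d<L^{3/2}$, then $\log(L^2/d)\le4\log\sqrt L\le4\sqrt L\le4f(d)$. Otherwise, $\log(L^2/d)\le L^2/d\le f(d)$. □

## 4 A Counterexample

In this section we prove Theorem 2. We first recall the two algorithms of [8].

Algorithm `Sep_Close` works on a set of queries and repeats the following iteration. Every user answers a uniformly random query from the set. Then each cell is split on a query with the largest minority among the answers collected so far from its members.

Algorithm `Sep_Any` interleaves independent copies of `Sep_Close`, indexed by $0\le l\le\lceil\log\log n\rceil$, and outputs the common refinement of their partitions. Copy $l$ works on a random set $I_l$ of $m2^{-l}$ queries.

Our instance has many queries with a modest true minority. By chance, some of them look better in the sample than every query that distinguishes the two popular types. Put
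$$r=\lceil C\sqrt L\rceil,\qquad D=\lceil\sqrt L\rceil+1,\qquad k=\lceil L^{2/3}\rceil,\qquad w=\lfloor n/(2r)\rfloor .$$
Choose disjoint sets of queries $I,J_1,\dots,J_r$ with $|I|=D$ and $|J_i|=w$. The types are as follows.

- Type $B$ has $n/4$ users, who answer 1 exactly on $I$.
- For $1\le i\le r$, type $G_i$ has $w$ users, who answer 1 exactly on $J_i$.
- Type $A$ consists of the remaining users, at least $n/4$ of them, who always answer 0.

**Lemma 4** *With probability $1-o(1)$,* `Sep_Close` *on the set of all queries leaves $A$ and $B$ in one cell for $r$ iterations.*

*Proof* In $r$ iterations, a query is picked at random $r$ times in expectation. By (1), every query of $I$ is picked fewer than $k$ times, except with probability at most $D2^{2r-k}=o(1)$.

Let $W_i$ count the queries of $J_i$ that are picked in the first iteration by exactly $k$ users of $A$ and exactly $k$ users of $G_i$. In a group of $g$ users, where $w\le g\le n$, exactly $k$ pick a given query with probability
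$$
p_g=\binom gk n^{-k}\Big(1-\frac1n\Big)^{g-k}\ge\frac14\Big(\frac{w}{kn}\Big)^k=n^{-o(1)} .
$$
The probability that this happens for both of two given queries is
$$
\binom gk\binom{g-k}{k}n^{-2k}\Big(1-\frac2n\Big)^{g-2k}\le p_g^2\Big(1-\frac1n\Big)^{-2k}.
$$
Hence $E[W_i]=w\,p_{|A|}\,p_w=n^{1-o(1)}$ and $E[W_i^2]\le E[W_i]+(1+O(k/n))E[W_i]^2$. Chebyshev's inequality gives $\Pr[W_i=0]\le n^{-1+o(1)}$. So all the $W_i$ are positive with probability $1-o(1)$.

Assume both events. As long as a cell contains $A$, $B$ and some $G_i$, a query of $J_i$ has observed minority at least $k$ in it, while no query of $I$ does. The cell is therefore split on a query outside $I$. Such a split keeps $A$ and $B$ together and removes at most one of $G_1,\dots,G_r$. By induction, $A$ and $B$ are still together after $r$ splits. □

*Proof of Theorem 2* Within $C\sqrt L$ rounds, copy 0 performs at most $r$ iterations, so Lemma 4 applies to it. A copy $l\ge1$ cannot separate $A$ from $B$ if $I_l\cap I=\emptyset$. For large $n$, this event has probability
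$$
\prod_{j=0}^{D-1}\Big(1-\frac{n2^{-l}}{n-j}\Big)\ge\Big(1-\frac32\,2^{-l}\Big)^D .
$$
The product $c=\prod_{l\ge1}(1-\frac32\,2^{-l})$ is a positive constant. By independence, no copy separates $A$ from $B$ with probability at least $(1-o(1))\,c^D=2^{-O(\sqrt L)}$. □
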